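# A Short Proof of the Cross-Validation Oracle Inequality Using Pairs of Learners

Claude

*Autonomous unpublished manuscript*

**Abstract:** The use of Super Learner for spatial prediction rests on an oracle inequality for independent, nonidentically distributed observations, proved by Davies and van der Laan. We give a short, self-contained proof under the same assumptions. We attach to each pair of learners one random variable whose exponential has mean at most one, and then sum over pairs. No remainder decomposition, maximal inequality or tail integration is needed. The argument also gives a smaller constant, an exponential tail bound, and both asymptotic conclusions of the theorem.

**Keywords:** cross-validation, oracle inequality, fixed design, exponential moment, Super Learner

## 1 Introduction

An analyst mapping a pollutant or a soil property can choose among many prediction algorithms, and rarely knows in advance which suits the surface at hand. Super Learner [1] makes this choice by cross-validation. Davies and van der Laan [2] justified its use under spatial sampling designs by showing that the cross-validation selector is nearly as good as an oracle that knows the distribution of the data.

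Their proof follows van der Laan and Dudoit [3] and Dudoit and van der Laan [4]. It isolates two remainder terms, one for the selected learner and one for the oracle, and integrates a Bernstein tail bound for each. For identically distributed data, van der Vaart et al. [5] control the same two remainders with a maximal inequality. Shorter arguments exist when the sample is split only once. For example, Blanchard and Massart [6] apply Bernstein's inequality directly to the difference in loss between each candidate and the best one. Mitchell and van de Geer [7] use such differences for nonidentical observations. Both condition on the training set, which fixes the best candidate. With several splits, the oracle depends on the validation data too, and this conditioning no longer fixes it.

In this paper, we keep the direct comparison of [6] but make it for every pair of learners, using exponential moments in place of tail probabilities. The ingredients are known. Exponential bounds indexed by pairs of predictors are the "relative bounds" of Audibert [8] and Catoni [9]. Averaging dependent sums by convexity of the exponential goes back to Hoeffding [10], and has been applied to cross-validation folds (see for example [11]). Grünwald et al. [12] develop the practice of stating one exponential moment bound and reading off results in expectation and in probability. Our contribution is to combine these ideas around one variable, eq. (5) below, from which the whole theorem follows in a few lines.

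## 2 Problem formulation

Let $O_1,\ldots,O_n$ be independent observations with possibly different distributions. Any location or design index is included in $O_i$. Let $\boldsymbol\Psi$ be a set of predictors and $L$ a loss function, and suppose that $\psi_0\in\boldsymbol\Psi$ minimizes $\mathbb E L(\psi)(O_i)$ for every $i$. For a fixed $\psi\in\boldsymbol\Psi$, write

$$Z_i(\psi)=L(\psi)(O_i)-L(\psi_0)(O_i),\qquad \mu_i(\psi)=\mathbb E Z_i(\psi)\ge 0$$

for the excess loss and excess risk. Thus $\mu_i$ is a nonrandom function on $\boldsymbol\Psi$, which we may evaluate at a fitted predictor. All maps are taken to be measurable.

## 3 The cross-validation selector

A split is a random vector $\mathbf B\in\{0,1\}^n$, independent of the data, whose validation set $V=\{i:B(i)=1\}$ has $m=np$ elements. We write $\mathbb E_{\mathbf B}$ for the average over splits with the data held fixed. There are $K=K_n$ candidate learners, which for Super Learner correspond to a grid of ensemble weights. Learner $k$ returns a predictor $\hat\psi_k\in\boldsymbol\Psi$ that depends only on $\mathbf B$ and the training data $(O_i:i\notin V)$. Define

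$$\hat d(k)=\mathbb E_{\mathbf B}\Big[\frac1m\sum_{i\in V}Z_i(\hat\psi_k)\Big],\qquad d(k)=\mathbb E_{\mathbf B}\Big[\frac1m\sum_{i\in V}\mu_i(\hat\psi_k)\Big].$$

The first quantity is the cross-validated risk minus a term free of $k$, so the cross-validation selector $k_n$ minimizes $\hat d$. The second is the risk dissimilarity, written $\tilde\Theta_{n(1-p)}(k)-\tilde\Theta_{opt}$ in [2], and the oracle selector $\tilde k_n$ minimizes it. Both selectors are functions of the data alone.

### 3.1 Key theoretical results

The theorem in Appendix A of [2] assumes that the excess loss is bounded by $M_1/2$ in absolute value and that its variance is at most $M_2$ times its mean. It states that for every $\delta>0$,

$$\mathbb E\,d(k_n)\le(1+2\delta)\,\mathbb E\,d(\tilde k_n)+2C\,\frac{1+\log K}{np},\qquad C=2(1+\delta)^2\Big(\frac{M_1}{3}+\frac{M_2}{\delta}\Big).\tag{1}$$

It also states that the two selectors are asymptotically equivalent, in expectation or in probability, when $(\log K)/(np)$ is negligible relative to the oracle's dissimilarity in the corresponding sense.

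Appendix A below proves all of these statements. In (1), it replaces $1+\log K$ by $\log K$, and $C$ by a smaller constant $c$ with $c/C\to1/2$ as $\delta\to0$.

## 4 Cross-validation and spatial data

In the spatial setting, $O_i=(\mathbf S_i,Y_i^\star)$ consists of a site and a noisy measurement, and $\psi_0(\mathbf s)=\mathbb E[Y_i^\star\mid\mathbf S_i=\mathbf s]$ is the realized surface. Davies and van der Laan consider three sampling models. In the first two, the $O_i$ are independent and Section 2 applies directly. In the third, the measurements are independent given the sites, and Section 2 applies conditionally on $\mathbf S_1,\ldots,\mathbf S_n$.

For example, take squared error loss, with measurements and predictors in $[-A,A]$. Then $|Z_i(\psi)|\le4A^2$ and

$$Z_i(\psi)=\{\psi_0(\mathbf S_i)-\psi(\mathbf S_i)\}\{2Y_i^\star-\psi(\mathbf S_i)-\psi_0(\mathbf S_i)\}.$$

Hence $\mu_i(\psi)=\mathbb E[\{\psi(\mathbf S_i)-\psi_0(\mathbf S_i)\}^2]$ and $\mathbb E[Z_i(\psi)^2]\le16A^2\mu_i(\psi)$. The assumptions therefore hold with $M_1=8A^2$ and $M_2=16A^2$.

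## 5 Conclusion/discussion

We have derived the oracle inequality from one estimate for a single observation, a product over the validation set, and a sum over pairs of learners. There are two savings over the earlier proofs.

First, the selected learner and the oracle enter through the same variable. This removes the two-remainder decomposition of [2–5], along with the separate upper and lower deviation bounds it requires. Those steps would remain if one merely rewrote the earlier proofs with exponential moments.

Second, the variance of this variable is offset by its negative mean, one observation at a time. There is consequently no Bernstein exponent to linearize and no tail integral to optimize, as in [2], and no square root to absorb by convex duality, as in [6]. No concentration inequality is quoted. The only analytic estimate is the one-line series bound (6), which is the classical first step toward Bernstein's inequality [13]. Its use to turn a variance condition into an exponential moment condition is also familiar (see van Erven et al. [14]).

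Independence among the observations is used only in the product (7). Like the original theorem, our result does not cover spatially correlated measurement error.

## APPENDIX A. Oracle Inequality for Independent, Nonidentical Observations

We use the setting of Sections 2 and 3.

**Assumptions.** There are finite constants $M_1^*$ and $M_2$ such that, for all $i$ and all $\psi\in\boldsymbol\Psi$:

**A1.** $|Z_i(\psi)|\le M_1^*$ almost surely.

**A2.** $\operatorname{Var}Z_i(\psi)\le M_2\,\mu_i(\psi)$.

We take both constants to be positive. If either is zero, (1) follows by passing to the limit.

**Definitions.** Put $M_1=2M_1^*$ and, for $\delta>0$,

$$a=\frac{(1+\delta)^2M_2}{\delta},\qquad b=2(1+\delta)M_1,\qquad c=a+\frac b3,\qquad \Delta=d(k_n)-(1+2\delta)\,d(\tilde k_n).$$

The constant in (1) is $C=2a+(1+\delta)b/3$, so $c<C$.

**Finite sample result.** For every $\delta>0$,

$$\mathbb E\,e^{m\Delta/c}\le K^2.\tag{2}$$

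Consequently, for every $t>0$,

$$\mathbb E\Delta\le\frac{2c\log K}{m},\qquad \mathbb P\Big(\Delta>\frac{c\,(2\log K+t)}{m}\Big)\le e^{-t}.\tag{3}$$

In particular, (1) holds.

**Asymptotic implications.** Let $n\to\infty$ with $M_1^*$ and $M_2$ fixed, the denominators below being positive. Then

$$\begin{aligned}
\frac{\log K_n}{np\,\mathbb E\,d(\tilde k_n)}\to0\quad&\Longrightarrow\quad\frac{\mathbb E\,d(k_n)}{\mathbb E\,d(\tilde k_n)}\to1,\\[4pt]
\frac{\log K_n}{np\,d(\tilde k_n)}\xrightarrow{\mathbb P}0\quad&\Longrightarrow\quad\frac{d(k_n)}{d(\tilde k_n)}\xrightarrow{\mathbb P}1.
\end{aligned}\tag{4}$$

**Proof of the finite sample result.** For fixed $\psi,\psi'\in\boldsymbol\Psi$, let

$$U=U_i(\psi,\psi')=\mu_i(\psi)-(1+2\delta)\mu_i(\psi')-(1+\delta)\{Z_i(\psi)-Z_i(\psi')\}.\tag{5}$$

Then $\mathbb EU=-\delta\{\mu_i(\psi)+\mu_i(\psi')\}$, and A1 gives $|U-\mathbb EU|\le b$. By A2 and the inequality $\operatorname{Var}(X-Y)\le2\operatorname{Var}X+2\operatorname{Var}Y$,

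$$\operatorname{Var}U\le2(1+\delta)^2M_2\{\mu_i(\psi)+\mu_i(\psi')\}=-2a\,\mathbb EU.$$

For $r\ge2$ we have $\mathbb E|U-\mathbb EU|^r\le b^{r-2}\operatorname{Var}U$ and $r!\ge2\cdot3^{r-2}$. Expanding the exponential gives

$$\mathbb E\,e^{(U-\mathbb EU)/c}\le1+\frac{\operatorname{Var}U}{2c^2}\sum_{r\ge2}\Big(\frac b{3c}\Big)^{r-2}=1+\frac{\operatorname{Var}U}{2ac}\le1-\frac{\mathbb EU}{c}\le e^{-\mathbb EU/c}.\tag{6}$$

That is, $\mathbb E\,e^{U/c}\le1$.

For each pair of learners $j,k$, put $T_{j,k}=\sum_{i\in V}U_i(\hat\psi_j,\hat\psi_k)$. Let $\mathcal F$ be the $\sigma$-field generated by $\mathbf B$ and the training data. Given $\mathcal F$, the fitted predictors are fixed, and the validation observations are independent with their original distributions. Hence

$$\mathbb E\big[e^{T_{j,k}/c}\mid\mathcal F\big]=\prod_{i\in V}\mathbb E\big[e^{U_i(\hat\psi_j,\hat\psi_k)/c}\mid\mathcal F\big]\le1.\tag{7}$$

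Averaging $T_{j,k}$ over splits gives

$$\frac1m\,\mathbb E_{\mathbf B}T_{j,k}=d(j)-(1+2\delta)\,d(k)-(1+\delta)\{\hat d(j)-\hat d(k)\}.$$

At $(j,k)=(k_n,\tilde k_n)$ the right side is at least $\Delta$, because $k_n$ minimizes $\hat d$. By convexity of the exponential,

$$e^{m\Delta/c}\le\mathbb E_{\mathbf B}\,e^{T_{k_n,\tilde k_n}/c}\le\sum_{j,k=1}^K\mathbb E_{\mathbf B}\,e^{T_{j,k}/c}.$$

Each of the $K^2$ terms has expectation at most one by (7), which proves (2). Jensen's and Markov's inequalities give (3). ■

**Proof of the asymptotic implications.** Both ratios in the conclusions of (4) are at least one, since $\tilde k_n$ minimizes $d$. Under the first hypothesis, (3) gives $\limsup_n\mathbb E\,d(k_n)/\mathbb E\,d(\tilde k_n)\le1+2\delta$ for every $\delta>0$, which proves the first implication.

For the second, fix $\delta,u>0$. If $K_n\ge2$, taking $t=u\log K_n$ in (3) gives

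$$\mathbb P\Big(\frac{d(k_n)}{d(\tilde k_n)}>1+3\delta\Big)\le2^{-u}+\mathbb P\Big(\frac{(2+u)\,c\log K_n}{np\,d(\tilde k_n)}>\delta\Big).$$

If $K_n=1$, the left side is zero. Now let $n\to\infty$ and then $u\to\infty$. ■

## References

1. van der Laan M, Polley E, Hubbard A. Super learner. Stat Appl Genet Mol Biol 2007;6:Article 25.
2. Davies M, van der Laan M. Optimal spatial prediction using ensemble machine learning. Int J Biostat 2016;12:179–201. DOI 10.1515/ijb-2014-0060.
3. van der Laan M, Dudoit S. Unified cross-validation methodology for selection among estimators and a general cross-validated adaptive epsilon-net estimator: finite sample oracle inequalities and examples. U.C. Berkeley Division of Biostatistics Working Paper Series, 2003.
4. Dudoit S, van der Laan M. Asymptotics of cross-validated risk estimation in estimator selection and performance assessment. Stat Methodol 2005;2:131–54.
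5. van der Vaart A, Dudoit S, van der Laan M. Oracle inequalities for multi-fold cross validation. Stat Decisions 2006;24:351–71.
6. Blanchard G, Massart P. Discussion of "Local Rademacher complexities and oracle inequalities in risk minimization" by V. Koltchinskii. Ann Stat 2006;34:2664–71.
7. Mitchell C, van de Geer S. General oracle inequalities for model selection. Electron J Stat 2009;3:176–204.
8. Audibert J-Y. PAC-Bayesian aggregation and multi-armed bandits. arXiv:1011.3396, 2010.
9. Catoni O. PAC-Bayesian supervised classification: the thermodynamics of statistical learning. arXiv:0712.0248, 2007, Section 1.4.
10. Hoeffding W. Probability inequalities for sums of bounded random variables. J Am Stat Assoc 1963;58:13–30.
11. One more fit can eliminate variance overestimation in cross-validated model comparison. Preprint, arXiv:2612.43100, Appendix C.5.
12. Grünwald P, Pérez-Ortiz M, Mhammedi Z. Exponential stochastic inequality. arXiv:2304.14217, 2023.
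13. Boucheron S, Lugosi G, Massart P. Concentration inequalities: a nonasymptotic theory of independence. Oxford: Oxford University Press, 2013, chapter 2.
14. van Erven T, Grünwald P, Mehta N, Reid M, Williamson R. Fast rates in statistical and online learning. J Mach Learn Res 2015;16:1793–861.
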